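# On the Kantorovich Constant of the Noor–Waseem Method and of Other Quadrature Variants of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Noor–Waseem method under a Lipschitz condition on the first derivative alone. Let η bound the first Newton correction, and let κ be the affine invariant Lipschitz constant on a ball about the starting point. In a Hilbert space, with a ball of radius 2η, we prove convergence under Kantorovich's condition κη ≤ 1/2, which is best possible. The same theorem holds for every Newton variant built from a quadrature rule that has positive weights, has nodes in [0,1], and is exact for linear functions. In an arbitrary Banach space, with a ball of radius η/0.495, the Noor–Waseem method converges if κη ≤ 0.495. This is within one percent of the optimal constant, whose exact value we do not determine. The earlier criterion of Argyros, Jaiswal, Saxena and Argyros forces κη < 2/5. We also give a majorizing sequence that converges whenever that criterion holds and yields smaller error bounds.

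**Keywords:** Noor–Waseem method; quadrature rule; Kantorovich condition; majorizing sequence; semi-local convergence

**MSC:** 47J25; 49M15; 65J15

## 1. Introduction

Let $T_1,T_2$ be Banach spaces, let $B\subseteq T_1$ be open, and let $G:B\to T_2$ be Fréchet differentiable. We approximate a solution $x^*$ of
$$G(x)=0 \tag{1}$$
by the Noor–Waseem method [1], in the form studied in [2]:
$$y_n=x_n-G'(x_n)^{-1}G(x_n),\qquad x_{n+1}=x_n-4\Big[3G'\Big(\frac{2x_n+y_n}{3}\Big)+G'(y_n)\Big]^{-1}G(x_n). \tag{2}$$
It belongs to the family of quadrature methods [3]
$$y_n=x_n-G'(x_n)^{-1}G(x_n),\qquad x_{n+1}=x_n-\Big[\sum_i w_i\,G'\big(x_n+s_i(y_n-x_n)\big)\Big]^{-1}G(x_n). \tag{3}$$
We call a finite rule $(w_i,s_i)$ *admissible* if
$$w_i>0,\qquad 0\le s_i\le1,\qquad \sum_i w_i=1,\qquad \sum_i w_is_i=\tfrac12 .$$
Method (2) has nodes $1/3,1$ and weights $3/4,1/4$. The midpoint, trapezoidal, Simpson and Gauss–Legendre rules are also admissible.

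These methods have order at least three for smooth operators. George et al. [4] obtained this order for (2) from conditions on two derivatives. Semi-local results for the midpoint method appear in [5,6], and a unified analysis of a class of higher order methods appears in [7].

The closest work to ours is that of Argyros, Jaiswal, Saxena and Argyros [2]. They prove semi-local convergence of (2) from conditions on $G'$ only: a Lipschitz constant $\kappa$, a center-Lipschitz constant, and a bound on $G'$. Let $\eta$ bound $\|y_0-x_0\|$. Lemma 2 below shows that their criterion forces $\kappa\eta<2/5$, and even $\kappa\eta<1/4$ when the two Lipschitz constants agree. For example, it does not cover the equation $x^3=1/2$ with $x_0=1$. Newton's method, by contrast, needs only $\kappa\eta\le1/2$ [8].

We prove three results.

1. In Banach spaces, a new majorizing sequence gives convergence under a weaker criterion than that of [2], with smaller error bounds and no assumed bound on $G'$ (Theorem 1 and Corollary 1).
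2. If $T_1$ is a Hilbert space and the Lipschitz condition holds on the ball of radius $2\eta$, then $\kappa\eta\le1/2$ suffices for **every** admissible rule (Theorem 2). The constant is optimal for each rule.
3. If $T_1$ is any Banach space and the Lipschitz condition holds on the ball of radius $\eta/0.495$, then $\kappa\eta\le0.495$ suffices for method (2) (Theorem 3).

We know of no published result that reaches these constants for (2), or for the whole family (3), under a Lipschitz condition on $G'$ alone.

Several of our tools are classical. Propagating the initial hypothesis from one iterate to the next is Kantorovich's idea [8], and we use it in the affine invariant form of [9]. Quadrature errors are expressed by Peano kernels, and two separate Lipschitz constants are used as in [2]. The proof of Theorem 3 draws on the invariant regions and perturbed starting points of Ferreira and Svaiter [10,11]. The new ingredients are the one-step inequality of Lemma 5 and the auxiliary centers of Lemma 6.

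Section 2 contains the majorizing sequences and auxiliary inequalities. Section 3 contains the convergence theorems, Section 4 the examples, and Section 5 the conclusions.

## 2. Majorizing Sequences

Fix an admissible rule. Integrals without limits are over $[0,1]$. Put
$$m(s)=\sum_{s_i>s}w_i,\qquad K(s)=1-s-m(s),\qquad \gamma=\int|K| .$$
The function $m$ is nonincreasing, $0\le m\le1$, $\int m=1/2$, and $\int K=0$. For a real Lipschitz function $\psi$ with $\psi(0)=0$,
$$\int\psi=\int(1-s)\psi',\qquad \sum_iw_i\psi(s_i)=\int m\psi'. \tag{4}$$

For method (2), $K(s)=-s$ on $[0,1/3)$ and $K(s)=3/4-s$ on $[1/3,1)$, so $\gamma=25/144$. For a general rule let $V=\sum w_i(s_i-\frac12)^2$. Then
$$\int sm=\tfrac18+\tfrac V2,\qquad \int m(1-m)=\tfrac12\sum_{i,j}w_iw_j|s_i-s_j|\ge V .$$
Hence
$$\gamma^2\le\int K^2=\tfrac1{12}+V-\int m(1-m)\le\tfrac1{12}. \tag{5}$$

Let $\eta>0$, $0<\kappa_0\le\kappa$, and $\ell=\kappa_0/\kappa$. Starting from $t_0=0$ and $r_0=\eta$, define
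$$\begin{gathered}
\beta_n=1-\kappa_0t_n,\qquad d_n=\frac{r_n}{\beta_n},\qquad c_n=\frac{\kappa d_n^2}{2\beta_n-\kappa_0d_n},\\
t_{n+1}=t_n+\frac{2r_n}{2\beta_n-\kappa_0d_n},\qquad r_{n+1}=\kappa\Big(\gamma d_n^2+\frac{d_nc_n}2+\frac{c_n^2}2\Big).
\end{gathered}\tag{6}$$
For $0\le b<2/(3\ell)$ set
$$\Phi(b)=b\Big(\gamma+\frac\theta2+\frac{\theta^2}2\Big)\Big(\frac{2-\ell b}{2-3\ell b}\Big)^2,\qquad\text{where }\theta=\frac b{2-\ell b}.$$

**Lemma 1.** *Suppose that*
$$3\kappa_0\eta<2\quad\text{and}\quad q:=\Phi(\kappa\eta)\le1. \tag{7}$$
*Then all denominators in (6) are positive, $t_n$ increases strictly to a limit $t^*\le1/\kappa_0$, and $r_n\to0$. Moreover,*
$$d_n\le q^{2^n-1}\eta,\qquad d_n<t_{n+1}-t_n\le\min\{\tfrac32d_n,\ d_n+c_n\}.$$
*If $\gamma\le1/4$ and $\kappa\eta\le2/5$, then (7) holds and $t^*\le15\eta/8$.*

**Proof.** Put $b_n=\kappa d_n/\beta_n$. As long as $\beta_n>0$ and $3\ell b_n<2$, substitution in (6) gives
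$$c_n=\frac{b_nd_n}{2-\ell b_n},\quad t_{n+1}-t_n=\frac{2d_n}{2-\ell b_n},\quad \beta_{n+1}=\beta_n\frac{2-3\ell b_n}{2-\ell b_n},\quad b_{n+1}=b_n\Phi(b_n).$$
The function $\Phi(b)/b$ is increasing. By induction, $\beta_n>0$ and $b_n\le q^{2^n-1}b_0$. This proves the displayed estimates and $t_n<1/\kappa_0$. Also $r_n\le d_n<t_{n+1}-t_n\to0$.

Now let $\gamma\le1/4$ and $b\le2/5$. Then
$$\theta\le\tfrac14,\qquad b\Big(\gamma+\frac\theta2+\frac{\theta^2}2\Big)\le\tfrac{13}{80},\qquad \frac{2-\ell b}{2-3\ell b}\le2 .$$
So $q\le13/20$, $d_{n+1}\le\frac{13}{40}d_n\le\frac13d_n$, and $t_{n+1}-t_n\le\frac54d_n$. Summing gives $t^*\le15\eta/8$. □

For method (2), criterion (7) allows $\kappa\eta\le0.456$ when $\kappa_0=\kappa$, and $\kappa\eta\le0.69$ when $\kappa_0=\kappa/2$.

We next compare (6) with the sequence of [2]. Write $\bar\kappa_0$ for the center-Lipschitz constant used there and $\kappa_1$ for the bound on $\|G'(x_0)^{-1}G'(\cdot)\|$. Evaluation at $x_0$ shows that $\kappa_1\ge1$. That sequence is given by $u_0=0$, $v_0=\eta$ and
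$$u_{n+1}=v_n+\frac{2\kappa(v_n-u_n)^2}{1-\frac{\bar\kappa_0}6(u_n+2v_n)},\qquad v_{n+1}=u_{n+1}+\frac{\kappa(u_{n+1}-u_n)^2+2\kappa_1(u_{n+1}-v_n)}{2(1-\bar\kappa_0u_{n+1})}.$$
The criterion of [2, Lemma 1] is
$$\bar\kappa_0(u_n+2v_n)<6,\qquad\bar\kappa_0u_{n+1}<1\qquad(n\ge0). \tag{8}$$
The other test in that paper, its Lemma 3, is presented as a stronger condition. Under (8), $u_n$ increases to a limit $u^*\le1/\bar\kappa_0$.

**Lemma 2.** *Assume (8). Take $\gamma=25/144$ and $\kappa_0=\min\{\bar\kappa_0,\kappa\}$. Then $\kappa\eta<2/5$, $\kappa_0\eta<1/4$, and (7) holds. For all $n$,*
$$d_n\le v_n-u_n,\qquad c_n\le u_{n+1}-v_n,\qquad t^*-t_n<u^*-u_n .$$

**Proof.** Put $D_n=v_n-u_n$. Since $u_{n+1}-v_n\ge2\kappa D_n^2$ and $\kappa_1\ge1$,
$$D_{n+1}\ge\frac{5\kappa D_n^2}{2(1-\kappa_0u_{n+1})}\ge\frac52\kappa D_n^2 .$$
As $D_n\to0$, we must have $\kappa\eta<2/5$.

The numbers $H_n=\kappa_0D_n/(1-\kappa_0u_n)$ are less than 1 and satisfy $H_{n+1}\ge\frac52H_n^2/(1-H_n)^2$. If $H_0\ge1/4$, then $H_{n+1}\ge\frac{10}9H_n$ for all $n$, which is impossible. So $\kappa_0\eta<1/4$.

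Lemma 1 now gives (7) and $\kappa_0t^*\le3/4$. Hence $2\beta_n-\kappa_0d_n\ge1/2$ and $c_n\le2\kappa d_n^2$. Suppose that $t_n\le u_n$ and $d_n\le D_n$, as is true for $n=0$. Then $c_n\le u_{n+1}-v_n$ and
$$t_{n+1}-t_n\le d_n+c_n\le u_{n+1}-u_n,\qquad d_{n+1}<\frac{\kappa(d_n+c_n)^2}{2\beta_{n+1}}\le D_{n+1}.$$
Induction and summation complete the proof. □

The next inequality is what allows all admissible rules to be treated together.

**Lemma 3.** *Let $W(s)=(5-3s)/4$ and $k=1-\ln2$. For every admissible rule and all $\xi,\zeta$ in a real Hilbert space,*
$$\int\frac1W\Big(\frac{\|(1+s)\xi+\zeta\|}4+\frac45m\|\zeta\|\Big)^2+\frac k{18}\|\xi\|\|\zeta\|\le\Big(\frac3{10}+\frac k{12}\Big)\|\zeta\|^2+\frac25\|\xi\|^2+\frac14\|\xi+\zeta\|^2. \tag{9}$$

**Proof.** The square under the integral is at most
$$\Big(\frac1{16}+\frac m5\Big)\|(1+s)\xi+\zeta\|^2+\Big(\frac m5+\frac{16m^2}{25}\Big)\|\zeta\|^2 .$$
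Put $I_j=\int(1+s)^j/W$, $M_j=\int m(1+s)^j/W$ and $S=\int m(1-m)/W$. The right side of (9) minus the left side is then at least
$$a_1\|\zeta\|^2-2\big(|a_2|+\tfrac k{36}\big)\|\xi\|\|\zeta\|+a_3\|\xi\|^2, \tag{10}$$
where
$$a_1=\frac{11}{20}+\frac k{12}-\frac{I_0}{16}-\frac{26}{25}M_0+\frac{16}{25}S,\qquad a_2=\frac14-\frac{I_1}{16}-\frac{M_1}5,\qquad a_3=\frac{13}{20}-\frac{I_2}{16}-\frac{M_2}5 .$$

We express these coefficients through one parameter. We have
$$I_0=\tfrac43\ln\tfrac52=1.221720\ldots,\qquad H:=\int_0^{1/2}\frac1W=\tfrac43\ln\tfrac{10}7=0.475566\ldots$$
Define
$$\Delta=\int_0^{1/2}(1-m)=\int_{1/2}^1m,\qquad\alpha=\int_0^{1/2}\frac{1-m}W,\qquad\beta=\int_{1/2}^1\frac mW,$$
and let $x=M_0-H=\beta-\alpha$. Since $1/W$ increases, $\alpha\le\Delta/W(\frac12)\le\beta$. Chebyshev's integral inequality for monotone functions gives $\alpha\ge2H\Delta$ and $\beta\le2(I_0-H)\Delta$. With $\mu=m(\frac12)$, monotonicity of $m$ gives $2\Delta\le\min\{\mu,1-\mu\}$. Therefore
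$$0\le x\le2(I_0-2H)\Delta\le\tfrac12(I_0-2H)<0.1353$$
and
$$S\ge\mu\alpha+(1-\mu)\beta=\alpha+(1-\mu)x\ge2\Delta(H+x)\ge\frac{x(H+x)}{I_0-2H}\ge1.757x+3.69x^2 .$$

From $1+s=\frac83-\frac43W$ and $\int sm\ge\frac18$ we obtain
$$I_1=\tfrac83I_0-\tfrac43,\qquad I_2=\tfrac83I_1-2,\qquad M_1=\tfrac83M_0-\tfrac23,\qquad M_2\le\tfrac83M_1-\tfrac56 .$$
Substitution yields
$$\begin{aligned}
a_1&\ge0.0046+0.084x+2.36x^2\ge0.0046+2.9x^2,\\
a_2&=0.00941\ldots-\tfrac8{15}x,\\
a_3&\ge0.3-\tfrac{64}{45}x\ge0.107 .
\end{aligned}$$
Since $k/36=0.00852\ldots$, we have $|a_2|+k/36\le\max\{0.018,\,8x/15\}$. The square of this maximum is less than $0.00049+0.31x^2\le a_1a_3$. Hence (10) is nonnegative. □

For Theorem 3 we need one more recursion. Let $\gamma=25/144$, $0<h\le1/2$ and $0\le\tau<1$. Put
$$\begin{gathered}
\omega=\frac{\tau(2h+\tau)}{2(1-\tau)},\qquad D=h+\tau+\omega,\qquad\delta=\frac{2-3h}{2-h},\\
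\Sigma=\gamma D^2+\frac{(\tau+\omega)h^2}{2(2-h)}+\frac{\omega(h+\tau)}2+\frac{\omega^2}3,\\
h^+=\frac{h^3}{(2-3h)^2},\qquad\tau^+=\frac{\Sigma}{(1-D/2)\,\delta}\quad(\text{for }D<1).
\end{gathered}\tag{11}$$
Table 1 lists the three evaluations that we use.

**Table 1.** Values of (11). The first two columns are exact, and the others are upper bounds.

| $h$ | $\tau$ | $\omega$ | $D$ | $\Sigma$ | $h^+$ | $\tau^+$ |
|---|---|---|---|---|---|---|
| 0.465 | 0.077 | 0.0421 | 0.5841 | 0.0796 | 0.275 | 0.286 |
| 0.275 | 0.286 | 0.1675 | 0.7285 | 0.1584 | 0.016 | 0.370 |
| 0.016 | 0.370 | 0.1181 | 0.5041 | 0.0716 | 0.001 | 0.100 |

## 3. Semilocal Convergence

Write $U(x,R)$ and $U[x,R]$ for the open and closed balls. Complex spaces are regarded as real spaces. We use the following conditions, with a radius $R$ specified in each theorem.

**(H1)** $G'(x_0)$ has a bounded inverse, and $\|G'(x_0)^{-1}G(x_0)\|\le\eta$ with $\eta>0$.

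**(H2)** $U[x_0,R]\subset B$, and $\|G'(x_0)^{-1}(G'(z)-G'(z'))\|\le\kappa\|z-z'\|$ for $z,z'\in U(x_0,R)$.

**(H3)** $\|G'(x_0)^{-1}(G'(z)-G'(x_0))\|\le\kappa_0\|z-x_0\|$ for $z\in U(x_0,R)$, where $0<\kappa_0\le\kappa$.

Condition (H2) implies (H3) with $\kappa_0=\kappa$.

**Theorem 1.** *Let the rule be admissible. Assume (7), and assume (H1)–(H3) with $R=t^*$. Then method (3) is well defined, stays in $U(x_0,t^*)$, and converges to a solution $x^*\in U[x_0,t^*]$ of (1). Moreover,*
$$\|y_n-x_n\|\le d_n,\qquad\|x_{n+1}-y_n\|\le c_n,\qquad\|x^*-x_n\|\le t^*-t_n .$$

**Proof.** Put $F=G'(x_0)^{-1}G$, which has the same iterates as $G$. Suppose that $\|x_n-x_0\|\le t_n$ and $\|F(x_n)\|\le r_n$, as is true for $n=0$.

By (H3) and the Neumann series, $\|F'(x_n)^{-1}\|\le1/\beta_n$. Hence $\|y_n-x_n\|\le d_n$ and $y_n\in U(x_0,t^*)$. The operator $A_n=\sum w_iF'(x_n+s_i(y_n-x_n))$ satisfies
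$$\|A_n-I\|\le\kappa_0\Big(t_n+\frac{d_n}2\Big),\qquad\|A_n-F'(x_n)\|\le\frac{\kappa d_n}2,\qquad\|A_n-F'(y_n)\|\le\frac{\kappa d_n}2 .$$
So $\|A_n^{-1}\|\le2/(2\beta_n-\kappa_0d_n)$ and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. The identity
$$A_n(x_{n+1}-y_n)=(F'(x_n)-A_n)(y_n-x_n)$$
gives $\|x_{n+1}-y_n\|\le c_n$.

Apply a norm-one functional to $(F'(x_n+s(y_n-x_n))-F'(x_n))(y_n-x_n)$ and use (4). This gives
$$\|F(y_n)-F(x_n)-A_n(y_n-x_n)\|\le\gamma\kappa\|y_n-x_n\|^2. \tag{12}$$
Now write
$$\begin{aligned}F(x_{n+1})={}&\big[F(y_n)-F(x_n)-A_n(y_n-x_n)\big]+(F'(y_n)-A_n)(x_{n+1}-y_n)\\&+\big[F(x_{n+1})-F(y_n)-F'(y_n)(x_{n+1}-y_n)\big].\end{aligned}$$
The three terms have norms at most $\gamma\kappa d_n^2$, $\kappa d_nc_n/2$ and $\kappa c_n^2/2$. Thus $\|F(x_{n+1})\|\le r_{n+1}$, which completes the induction. By Lemma 1, $(x_n)$ is a Cauchy sequence, and its limit is a zero with the stated bound. □

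**Corollary 1.** *Assume the hypotheses of [2, Theorem 1], with criterion (8). Then Theorem 1 applies to method (2) with $\kappa_0=\min\{\bar\kappa_0,\kappa\}$. Its three bounds are at most the corresponding bounds of [2], and its bound for $\|x^*-x_n\|$ is strictly smaller.*

**Proof.** In [2] it is assumed that $U[x_0,u^*]\subset B$, and both Lipschitz conditions hold on $B\cap U(x_0,1/\bar\kappa_0)$. Lemma 2 gives (7), the inequality $t^*<u^*\le1/\bar\kappa_0$, and the comparison of bounds. □

To go further, we change coordinates after each step. Call a continuous map $f:U[0,1]\subset T_1\to T_1$ *normalized* if it is differentiable on $U(0,1)$, $f'(0)=I$, and $f'$ is 1-Lipschitz on $U(0,1)$. For such a map we write $\Gamma(z)=z-f(z)$, so that $\|\Gamma'(z)\|\le\|z\|$.

For any map $f$ with $f'(p)$ invertible and any $\delta>0$, put
$$f_{p,\delta}(z)=\delta^{-1}f'(p)^{-1}f(p+\delta z).$$
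The map $z\mapsto p+\delta z$ carries a step of (3) for $f_{p,\delta}$ to a step of (3) for $f$. If (H1) and (H2) hold and $\kappa R\le1$, then $G_{x_0,R}$ is normalized and $\|G_{x_0,R}(0)\|\le\eta/R$.

**Lemma 4.** *If $f$ is normalized, $\delta>0$ and $\|p\|\le1-\delta$, then $f_{p,\delta}$ is normalized and $\|f_{p,\delta}(0)\|\le\|f(p)\|/\delta^2$.*

**Proof.** We have $U(p,\delta)\subset U(0,1)$, $\|f'(p)^{-1}\|\le1/\delta$, and $f_{p,\delta}'(z)=f'(p)^{-1}f'(p+\delta z)$. □

The central lemma says that, in a Hilbert space, a step of (3) preserves Kantorovich's condition. Its proof estimates the new residual and the new derivative together.

**Lemma 5.** *Let $T_1$ be a Hilbert space, let the rule be admissible, and let $f$ be normalized with $\|f(0)\|=1/2$. Then the step of (3) from $0$ is well defined. Its result $u$ and the next Newton correction $v=-f'(u)^{-1}f(u)$ satisfy*
$$\|u\|\le\tfrac23,\qquad\|u\|+2\|v\|\le1,\qquad\|v\|\le\tfrac14 .$$

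**Proof.** Put $d=\Gamma(0)$ and $L=\sum w_i\Gamma'(s_id)$. Then $\|L\|\le1/4$ and $u=(I-L)^{-1}d$, so $\rho:=\|u\|\in[2/5,2/3]$. Set
$$e=u/\rho,\qquad c=u-d=Lu,\qquad r=\Gamma(u)-u,\qquad P=\Gamma'(u).$$
Then $\|c\|\le\rho/4$, $\|P\|\le\rho$, and $v=r+Pv$. We may assume $v\ne0$, and we put $\varphi=v/\|v\|$. The main task is to prove
$$\Lambda:=\langle\varphi,r\rangle+\frac\rho4\langle\varphi,P\varphi\rangle\le\frac{(1-\rho)^2}2+\frac{\rho^2}4. \tag{13}$$

*Step 1: an integral representation.* Let $X_0=\operatorname{span}\{d,u,\varphi\}$. The map $s\mapsto\Gamma'(sd)|_{X_0}$ is $\frac12$-Lipschitz. Its values lie in the space of linear maps $X_0\to T_1$, which is isomorphic to a Hilbert space. It is therefore the integral of its almost everywhere derivative:
$$\Gamma'(sd)z=\frac12\int_0^sN(\sigma)z\,d\sigma\quad(z\in X_0),\qquad\|N(\sigma)\|\le1 .$$
Extend $N(\sigma)$ by zero on $X_0^\perp$. As in (4),
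$$\Gamma(d)=d+\frac12\int(1-s)Nd,\qquad c=\frac12\int mNu .$$

For $z\in X_0$ let $E(z)=\Gamma(u)+Pz-\Gamma(d)-\Gamma'(d)(c+z)$. The same representation along the segment $[d,u]$ gives $E(z)=\int\tilde N(s)\big((1-s)c+z\big)\,ds$ with $\|\tilde N(s)\|\le\|c\|$. Since $(1-s)d+c-mu=Ku+sc$, we obtain
$$r+Pz=\frac12\int N(Ku+sc+z)+E(z),\qquad\|E(z)\|\le\|c\|\int\|z+sc\|. \tag{14}$$

Put
$$Y=2\int mNe,\qquad\xi=Y-e,\qquad\zeta=\varphi-Y,\qquad\nu=1-\langle e,Y\rangle .$$
Then $\|Y\|\le1$ and $c=\rho Y/4$. Taking $z=\rho\varphi/4$ in (14) gives
$$\Lambda\le\frac\rho2J+\frac{\rho^2}{16}\|Y\|\int\|\varphi+sY\|,\qquad J=\int\Big\langle N^*\varphi,\ Ke+\frac{sY+\varphi}4\Big\rangle. \tag{15}$$

*Step 2: the two terms of (15).* By the arithmetic–geometric mean inequality,
$$2\|Y\|\|\varphi+sY\|\le(1+s)\|Y\|^2+\frac{\|\varphi+sY\|^2}{1+s}=(1+2s)\|Y\|^2+1-\frac s{1+s}\|\zeta\|^2 .$$
Integrating, with $k=1-\ln2$, we get
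$$\|Y\|\int\|\varphi+sY\|\le\frac{\|Y\|^2}2+\langle e,Y\rangle+\frac{\|\xi\|^2-k\|\zeta\|^2}2. \tag{16}$$

Next define $a(s)\ge0$ by $a^2=2-2\langle\varphi,Ne\rangle$, and let $g=N^*\varphi-e$. Since $\|N\|\le1$, both $\|g\|$ and $\|\varphi-Ne\|$ are at most $a$. Also
$$\begin{aligned}
\langle N^*\varphi,e\rangle&=1-a^2/2,\\
\langle N^*\varphi,Y\rangle&=1-a^2/2+\langle g,\xi\rangle-\nu,\\
\langle N^*\varphi,\varphi\rangle&=1-a^2/2+\langle g,\xi+\zeta\rangle-\|\xi+\zeta\|^2/2 .
\end{aligned}$$
We have $K+(1+s)/4=W-m$ and
$$\int ma^2=1-\langle\varphi,Y\rangle=\nu+\frac{\|\zeta\|^2-\|\xi\|^2}2 .$$
Consequently $J=\frac38(1+\nu)-\frac12Q$, where
$$Q=\int Wa^2-\frac12\int\langle g,(1+s)\xi+\zeta\rangle+\frac{\|\xi\|^2-\|\zeta\|^2}2+\frac{\|\xi+\zeta\|^2}4 .$$

Let $\lambda=\langle e,d\rangle$. Then $\rho\langle e,Y\rangle=4(\rho-\lambda)$ and $\rho^2\|Y\|^2/16=\|c\|^2=\rho^2-2\rho\lambda+\frac14$. Insert these identities, the formula for $J$, and (16) into (15). The result is
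$$\frac4\rho\Big[\frac{(1-\rho)^2}2+\frac{\rho^2}4-\Lambda\Big]\ge Q+\frac\rho8\big(k\|\zeta\|^2-\|\xi\|^2\big)-\Big(5-\frac3\rho\Big)\Big(\frac12-\lambda\Big). \tag{17}$$

*Step 3: the right side of (17) is nonnegative.* The components of $d$ and $-c$ orthogonal to $e$ coincide. Hence
$$0\le\tfrac14-\lambda^2\le\tfrac1{36}\min\{1,\|\xi\|^2\}.$$
Since $\lambda\ge3\rho/4>0$, it follows that $\lambda>1/3$ and $0\le\frac12-\lambda\le\|\xi\|^2/30$. Also $5-3/\rho\le1/2$.

From $d=\rho(3e-\xi)/4$ we get $\rho\ge2/(3+\|\xi\|)\ge\frac23-\frac29\|\xi\|$. As $\|\zeta\|\le2$ and $\rho\le2/3$, the right side of (17) is at least
$$Q+\frac k{12}\|\zeta\|^2-\frac k{18}\|\xi\|\|\zeta\|-\frac1{10}\|\xi\|^2. \tag{18}$$

Since $\zeta=2\int m(\varphi-Ne)$, we have $\|\zeta\|\le2\int ma$. Add the nonpositive number $\frac45\|\zeta\|\big(\|\zeta\|-2\int ma\big)$ to $Q$, use $\|g\|\le a$, and minimize the integrand over $a$. This gives
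$$Q\ge\frac3{10}\|\zeta\|^2+\frac{\|\xi\|^2}2+\frac{\|\xi+\zeta\|^2}4-\int\frac1W\Big(\frac{\|(1+s)\xi+\zeta\|}4+\frac45m\|\zeta\|\Big)^2 .$$
By Lemma 3, (18) is nonnegative. This proves (13).

*Step 4: conclusion.* Let $\varepsilon=\rho-\langle\varphi,P\varphi\rangle\ge0$. From $v=r+Pv$, inequality (13), and $\rho/4\le(1-\rho)/2$, we obtain
$$\|v\|(1-\rho+\varepsilon)=\langle\varphi,r\rangle\le\frac{(1-\rho)^2}2+\frac{\rho\varepsilon}4\le\frac{1-\rho}2(1-\rho+\varepsilon).$$
Thus $2\|v\|\le1-\rho$, which also gives $\|v\|\le1/4$ if $\rho\ge1/2$. If $\rho<1/2$, then (14) with $z=0$ and (5) give
$$\|r\|\le\frac\gamma4+\frac1{32}+\frac1{128}<\frac18 ,$$
so $\|v\|\le2\|r\|<1/4$. □

**Theorem 2.** *Let $T_1$ be a Hilbert space. Assume (H1), (H2) with $R=2\eta$, and*
$$\kappa\eta\le\tfrac12 .$$
*Then, for every admissible rule, method (3) is well defined, stays in $U(x_0,2\eta)$, and converges to a solution $x^*\in U[x_0,2\eta]$ of (1). In particular, this holds for method (2). Moreover,*
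$$\|x^*-x_n\|\le2\|y_n-x_n\|\le2^{1-n}\eta .$$

**Proof.** Put $\eta_n=\|y_n-x_n\|$. If some $\eta_n$ vanishes, the iteration stays at the zero $x_n$, and the inequalities below hold trivially from then on.

We show by induction that $G_{x_n,2\eta_n}$ is normalized as long as $\eta_n>0$. For $n=0$ this follows from $\eta_0\le\eta$ and $2\kappa\eta\le1$. Suppose that $f=G_{x_n,2\eta_n}$ is normalized. Then $\|f(0)\|=1/2$, so Lemma 5 applies, with $x_{n+1}=x_n+2\eta_nu$ and $\eta_{n+1}=2\eta_n\|v\|$. It gives
$$\|x_{n+1}-x_n\|+2\eta_{n+1}\le2\eta_n,\qquad\eta_{n+1}\le\eta_n/2 .$$
If $v\ne0$, then $G_{x_{n+1},2\eta_{n+1}}=f_{u,2\|v\|}$ is normalized by Lemma 4. This completes the induction.

The displayed inequalities imply convergence and the error bounds. Since $G'$ is bounded on $U(x_0,2\eta)$, we have $G(x_n)=-G'(x_n)(y_n-x_n)\to0$. Hence $G(x^*)=0$. □

**Remark 1.** The proof allows a different admissible rule at each step.

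**Remark 2.** Lemma 5 fails in the maximum norm for every admissible rule. On $\mathbb R^3$ let $\sigma_1=(z_1-z_2)/2$, $\sigma_2=(z_1+z_2)/2$, and
$$\Gamma(z)=\Big(\frac{1+z_1^2}2,\ \frac{z_1^2-1}2,\ \psi(\sigma_1)+\sigma_1\sigma_2+\frac{\sigma_2^2}2\Big).$$
Here $\psi(0)=\psi'(0)=0$, $\psi''(t)=\operatorname{sign}K(2t)$ on $[0,1/2]$, and $\psi''=0$ elsewhere. Since $|\sigma_1|+|\sigma_2|\le\|z\|_\infty$, the map $f(z)=z-\Gamma(z)$ is normalized. Direct computation gives $\|u\|_\infty=2/3$ and $v=(\frac16,\frac16,\frac16+\frac\gamma4)$. So $\|u\|_\infty+2\|v\|_\infty=1+\gamma/2>1$.

In a Banach space we therefore center the new coordinates at an auxiliary point near the iterate. Say that a pair $(f,x)$ has *type* $(h,\tau)$ if $f$ is normalized, $\|f(0)\|\le h$ and $\|x\|\le\tau$.

**Lemma 6.** *Let $(f,x)$ have type $(h,\tau)$, where $0<h\le1/2$, $0\le\tau<1$, and $D<1$ in (11). Then the step $x\mapsto x^+$ of method (2) is well defined, and the following hold.*

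*(a) There are $p$ and $\delta>0$ with $\|p\|\le1-\delta$ such that $\big(f_{p,\delta},(x^+-p)/\delta\big)$ has type $(h^+,\tau^+)$.*

*(b) If $(h,\tau)=(0.495,0)$, then $p$ and $\delta$ can instead be chosen so that this pair has type $(0.465,0.077)$.*

**Proof.** Put $a=\Gamma(0)$. The Newton point $y$ of $x$ satisfies $y=\Gamma(x)+\Gamma'(x)(y-x)$. So $w=y-a$ satisfies
$$w=[\Gamma(x)-\Gamma(0)-\Gamma'(x)x]+\Gamma'(x)(a+w).$$
Hence $\|w\|\le\tau^2/2+\tau(h+\|w\|)$, that is, $\|w\|\le\omega$. In particular $\|x\|+\|y\|\le D<1$. Set
$$L=\tfrac34\Gamma'\big(\tfrac{2x+y}3\big)+\tfrac14\Gamma'(y),\qquad L_0=\tfrac34\Gamma'\big(\tfrac a3\big)+\tfrac14\Gamma'(a).$$
Then
$$\|L\|\le\frac D2,\qquad\|L_0\|\le\frac h2,\qquad\|L-L_0\|\le\frac{\tau+\omega}2,\qquad\|\Gamma'(a)-L_0\|\le\frac h2 .$$
Thus $x^+$ is well defined, and $x^+=\Gamma(x)+L(x^+-x)$. Whenever $\|a+c\|<1$, we also have
$$\|\Gamma(a+c)-\Gamma(a)-L_0c\|\le\tfrac12\|c\|(h+\|c\|). \tag{19}$$

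(a) Take $\delta$ from (11), and let $c=(I-L_0)^{-1}(\Gamma(a)-a)$ and $p=a+c$. Since $\|\Gamma(a)-a\|\le h^2/2$,
$$\|c\|\le\frac{h^2}{2-h},\qquad\|p\|\le\frac{2h}{2-h}=1-\delta .$$
As $p=\Gamma(a)+L_0c$, inequality (19) gives $\|f(p)\|\le h^3/(2-h)^2=h^+\delta^2$.

Let $E=\Gamma(y)-\Gamma(x)-L(y-x)$. As in (12), $\|E\|\le\gamma D^2$. Subtracting the equations for $x^+$ and $p$ gives
$$(I-L)(x^+-p)=[\Gamma(y)-\Gamma(a)-Lw]+(L-L_0)c-E .$$
The bracket equals $\int(\Gamma'(a+sw)-L)w\,ds$. Its norm is at most
$$\omega\int\Big[\frac34\Big(\frac23(h+\tau)+\Big|s-\frac13\Big|\omega\Big)+\frac14(1-s)\omega\Big]ds=\frac{\omega(h+\tau)}2+\frac{\omega^2}3 .$$
Therefore $\|x^+-p\|\le\Sigma/(1-D/2)=\tau^+\delta$. Lemma 4 completes the proof of (a).

(b) Here $x=0$, $y=a$, $L=L_0$, and $x^+=a+(I-L)^{-1}La$. Put
$$E_+=\int_{1/3}^{3/4}\big(\Gamma'(sa)-\Gamma'(a/3)\big)a\,ds,\qquad Z=\Gamma(a)-a-E_+ .$$
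Let $K_\pm$ be the positive and negative parts of $K$. Each has integral $25/288$, and $K_+\le1-s$.

Fix a norm-one functional, and let $\psi(s)$ be its value at $\Gamma'(sa)a$. Then $|\psi'|\le h^2$. The values of the functional at $E_+$, $Z$ and $La-Z$ are, respectively,
$$\int K_+\psi',\qquad\int(1-s-K_+)\psi',\qquad\int K_-\psi' .$$
Hence
$$\|E_+\|\le\tfrac{25}{288}h^2,\qquad\|Z\|\le\tfrac{119}{288}h^2,\qquad\|La-Z\|\le\tfrac{25}{288}h^2 .$$

Take $c=(I-L)^{-1}Z$, $p=a+c$ and $\delta=0.37$. With $h=0.495$ we get $\|c\|<0.1346$ and $\|p\|<1-\delta$. Since $\Gamma(p)-p=[\Gamma(p)-\Gamma(a)-Lc]+E_+$, inequality (19) gives
$$\|f(p)\|<0.06365<0.465\,\delta^2 .$$
Finally, $\|x^+-p\|=\|(I-L)^{-1}(La-Z)\|<0.0283<0.077\,\delta$. Apply Lemma 4. □

**Theorem 3.** *Let $T_1,T_2$ be arbitrary Banach spaces. Assume (H1), (H2) with $R=\eta/0.495$, and*
$$\kappa\eta\le0.495 .$$
*Then method (2) is well defined, stays in $U(x_0,R)$, and converges to a solution $x^*\in U(x_0,R)$ of (1).*

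**Proof.** The pair $(G_{x_0,R},0)$ has type $(0.495,0)$. Apply Lemma 6(b) once, and then Lemma 6(a) three times with the rows of Table 1. In the successive coordinates, the iterates $x_1,\dots,x_4$ give pairs of types
$$(0.465,\,0.077),\quad(0.275,\,0.286),\quad(0.016,\,0.37),\quad(0.001,\,0.1).$$
For the last pair $(f,x)$ we have $\|f(x)\|\le0.001+0.1+0.005=0.106$. By Lemma 4, $f_{x,0.9}$ is normalized, and its value at $0$ has norm at most $0.106/0.81<2/5$.

Apply Lemma 1 and Theorem 1 to this map, with $\kappa=\kappa_0=1$ and $\eta=2/5$. The remaining iterates are well defined and converge to a zero in $U[0,3/4]$. Each change of coordinates in Lemmas 4 and 6 maps $U(0,1)$ into itself. So the original iterates and their limit lie in $U(x_0,R)$. □

We finish with uniqueness and the rate of convergence.

**Proposition 1.** *Under the hypotheses of Theorem 2 or Theorem 3, $x^*$ is the only solution of (1) in $U[x_0,R]$. If $\kappa\eta<1/2$, the convergence is at least Q-quadratic.*

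**Proof.** Let $z^*$ be the zero of $f=G_{x_0,R}$ that corresponds to $x^*$, and suppose that $z\ne z^*$ is another zero in $U[0,1]$. The open segment between them lies in $U(0,1)$. In Theorem 2 this follows from strict convexity of the norm, and in Theorem 3 from $\|z^*\|<1$. Therefore
$$\|z-z^*\|=\|\Gamma(z)-\Gamma(z^*)\|\le\|z-z^*\|\int\|z^*+s(z-z^*)\|\,ds<\|z-z^*\|,$$
a contradiction.

If $\kappa\eta<1/2$, then in both theorems we can choose $\mu$ with $\kappa\|x^*-x_0\|<\mu<1$. Use $F$ and $A_n$ from the proof of Theorem 1. For large $n$,
$$\|y_n-x_n\|\le\frac{1+\mu}{1-\mu}\|x_n-x^*\|,\qquad\|A_n^{-1}\|\le\frac1{1-\mu}.$$
The identity
$$A_n(x_{n+1}-x^*)=\int\big[A_n-F'(x^*+s(x_n-x^*))\big](x_n-x^*)\,ds$$
then gives
$$\|x_{n+1}-x^*\|\le\frac{\kappa\big(\|y_n-x_n\|+\|x_n-x^*\|\big)}{2(1-\mu)}\|x_n-x^*\|\le\frac{\kappa}{(1-\mu)^2}\|x_n-x^*\|^2.\qquad\square$$

## 4. Numerical Examples

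**Example 1 (optimality of 1/2).** Let $G(x)=x^2/2-x+\eta$ on $\mathbb R$, with $x_0=0$ and $\kappa=1$. If $\eta>1/2$, there is no zero. So the constant in Theorem 2 cannot be increased for any rule, and the constant in Theorem 3 cannot be increased beyond $1/2$.

If $\eta=1/2$, every admissible rule gives $x_n=1-3^{-n}$. The strict inequality in Proposition 1 is therefore needed.

**Example 2.** Take $G(x)=x^3-1/2$ and $x_0=1$, a member of the family in [2, Example 3]. Here $\eta=1/6$. On $U(1,1/3)$ we may take $\kappa=8/3$, so $\kappa\eta=4/9$ and Theorem 2 applies. Table 2 shows the first iterates.

Criterion (8) fails for every choice of domain and constants. If it held, $\kappa$ would be a Lipschitz constant of $z^2$ on $U(1,u^*)$, so $\kappa\ge2(1+u^*)\ge7/3$. Then $u^*\ge\eta+2\kappa\eta^2\ge8/27$. This gives $\kappa\eta\ge35/81>2/5$, contrary to Lemma 2.

**Table 2.** Method (2) for $x^3=1/2$ (rounded values).

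| $n$ | $x_n$ | error | bound $2\lvert y_n-x_n\rvert$ |
|---|---|---|---|
| 0 | 1 | $2.1\times10^{-1}$ | $3.3\times10^{-1}$ |
| 1 | 0.8021978 | $8.5\times10^{-3}$ | $1.7\times10^{-2}$ |
| 2 | 0.7937015 | $9.5\times10^{-7}$ | $1.9\times10^{-6}$ |

**Example 3.** On the real sequence space $\ell^p$, $1\le p\le\infty$, let
$$G(x)=x-b-\tfrac12T(x|x|),\qquad x_0=0 .$$
Products are taken componentwise, and $T$ is linear with $\|T\|\le1$. Then $G'(x)v=v-T(|x|v)$, so we may take $\kappa=1$ and $\eta=\|b\|$.

For every $p$, method (2) converges if $\|b\|\le0.495$. For $p=2$, every admissible method (3) converges if $\|b\|\le1/2$. When $T=I$, the second derivative does not exist at $x_0$, and both Lipschitz constants are at least 1 on every ball about $x_0$. By Lemma 2, criterion (8) then requires $\|b\|<1/4$.

## 5. Conclusions

In Hilbert spaces, Kantorovich's condition $\kappa\eta\le1/2$ on the ball of radius $2\eta$ guarantees convergence of the Noor–Waseem method and of every other method (3) with an admissible rule. No higher derivative is needed, and the constant is optimal.

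In Banach spaces, the Noor–Waseem method converges for $\kappa\eta\le0.495$ under a Lipschitz condition on a slightly larger ball. The sequence (6) also improves the criterion and the error bounds of [2]. The exact Banach space constant of the method lies in $[0.495,\,0.5]$ and is not determined here.
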